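# Forbidden subgraphs and the extra logarithm of Thompson Sampling and UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Lykouris, Tardos and Wali bounded the regret of UCB and Thompson Sampling under graph feedback by the heaviest independent set, with arms weighted by their inverse gaps. Their bound has one more logarithm than the classical bandit bound. Mehta reduced this factor to $\log\alpha$, where $\alpha$ is the independence number. We determine the true factor for UCB on every class of graphs defined by one forbidden induced subgraph $F$. Exactly three orders occur: constant if $F$ is a star or has no edges, $\log\log\alpha$ if $F$ is any other star forest, and $\log\alpha$ otherwise. Thompson Sampling satisfies the same upper bounds, and it too pays the full logarithm exactly when $F$ is not a star forest.

## 1 Introduction

In a stochastic bandit problem, a learner repeatedly selects one of $k$ arms and competes with the arm of highest mean. In the graph feedback model of Mannor and Shamir [MS11], each selection also reveals the rewards of the adjacent arms. The simplest way to use this information is to run a standard algorithm and update its estimates with everything observed. For Upper Confidence Bound and Thompson Sampling, this gives the algorithms UCB-N [CKLB12] and TS-N [TDD17].

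Let $\Delta(a)$ be the gap of arm $a$, and let
$$H=\max_I\sum_{a\in I}\frac1{\Delta(a)},$$
where $I$ ranges over independent sets of suboptimal arms. Lykouris, Tardos and Wali [LTW20] proved that both algorithms have regret $O(H\log(kT)\cdot\log T)$ over $T$ steps, and asked whether the last factor is needed. Mehta [Meh23] replaced it by $O(1+\log\alpha)$ and left the necessity of that factor open.

The extra factor is absent on the empty graph and on the complete graph. Feedback graphs in applications lie between these extremes, but they usually have structure: they may be geometric, locally tree-like, or dense. We therefore ask:

> *Which structural restrictions on the feedback graph remove the extra logarithm, and how much of it do they remove?*

### 1.1 Our contribution

A graph is *$F$-free* if it has no induced subgraph isomorphic to $F$. A *star* is a graph $K_{1,r}$ with $r\ge0$, and a *star forest* is a disjoint union of stars. The *extra factor* of an algorithm with expected regret $R_T$ is
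$$\sup\frac{R_T}{H\ln(kT)},$$
where the supremum is over all $T\ge2$ and all instances on $F$-free graphs with independence number at most $\alpha$.

**Our results.** The main result classifies this factor.

**Theorem 1.** *Fix a graph $F$ with at least two vertices. As $\alpha\to\infty$, the extra factor has the following order, with constants depending only on $F$.*

| Forbidden graph $F$ | UCB-N | TS-N |
|---|---|---|
| a star, or a graph with no edges | $\Theta(1)$ | $\Theta(1)$ |
| any other star forest | $\Theta(\log\log\alpha)$ | $O(\log\log\alpha)$ |
| not a star forest | $\Theta(\log\alpha)$ | $\Theta(\log\alpha)$ |

The upper bounds allow correlated rewards. The lower bounds use independent rewards and hold for every tie-breaking rule, including rules that inspect the graph. We do not have a matching lower bound for TS-N in the middle row.

The first row removes the extra logarithm on unit disk graphs, a standard model of geographic proximity, since these are $K_{1,6}$-free. The last row shows that the bounds of [LTW20, Meh23] cannot be improved even on graphs of arbitrarily large fixed girth. On such graphs both algorithms can have regret $\Omega(H\log^2T)$ with $k\le T$.

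**Our techniques.** The analyses in [LTW20, Meh23] group the arms into phases by gap and bound each phase separately. Without large induced stars, independent sets from distant phases can be merged at little loss (Section 3). This argument cannot give the middle row, because the separate phase bounds can sum to order $\log\alpha$ on complete multipartite graphs. We instead count observations *between* phases. Over a wide band of gaps the selections form a sparse graph, from which all large induced stars can be removed cheaply (Section 4).

For the lower bounds, the difficulty is that both algorithms favor arms with small gaps, whose side observations would make the other arms free to learn. We construct *towers*, in which the worse arms reveal the better arms so often that the better arms lose their exploration bonus (Section 5). The algorithms then pay for one level of the tower after another (Sections 6 and 7).

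### 1.2 Related Work

Caron et al. [CKLB12] and Hu et al. [HMP19] gave gap-dependent bounds in terms of clique covers. The independent set bounds are due to [LTW20] and [Meh23]. We use the layering technique of the former, and the observation of the latter that phases with very large gaps contribute a geometric series. Buccapatnam et al. [BES14] and Marinov et al. [MMZ22] obtain different guarantees by planning exploration with linear programs. Our lower bounds concern UCB-N and TS-N and do not apply to those algorithms.

Our towers of large girth use the deletion method of Erdős [Erd59]. Random graphs with rapidly shrinking levels appear in Pyber, Rödl and Szemerédi [PRS95], and in the separation of the fractional chromatic number from the Hall ratio [DOW20]. Comparing the selection probabilities of two arms, as we do in Lemma 14, is an idea of Agrawal and Goyal [AG13].

## 2 Model

**Bandits with graph feedback.** The $k\ge2$ arms are the vertices of a fixed undirected graph $G$. We write $\mathcal N[a]$ for the set consisting of $a$ and its neighbors. At time $t\le T$, the learner selects $a^t$, a fresh reward vector in $[0,1]^k$ is drawn from a fixed distribution, and the rewards of $\mathcal N[a^t]$ are observed.

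Arm $a$ has mean $\mu(a)$. The optimal arm $a^\star$ is unique, and $\Delta(a)=\mu(a^\star)-\mu(a)$. The regret is $R_T=\mathbb E\sum_t\Delta(a^t)$. The *weight* of a suboptimal arm is $1/\Delta(a)$, which is at most $H$.

Let $N_a^t$ be the number of observations of $a$ before time $t$, and let $\tilde\mu^t(a)$ be their average. We abbreviate $N^t=N^t_{a^t}$. When rewards are independent across arms, we draw in advance, for each arm, the sequence of values that its successive observations will show.

**The algorithms.** We use the versions in [LTW20], with confidence parameter $\delta=1/T$. UCB-N selects an arm maximizing
$$\tilde\mu^t(a)+\sqrt{L/N_a^t},\qquad L=\tfrac12\ln(2kT^2),$$
where unobserved arms have index $+\infty$. TS-N rounds each observation to a Bernoulli trial with the same mean. For an arm with $S$ successes in $N$ observations, it draws $\theta^t(a)\sim\mathrm{Beta}(S+1,N-S+1)$, and it selects the arm with the largest sample.

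Our upper bounds use only the following property of the algorithms.

**Fact 2** ([LTW20], proofs of Theorems 6 and 12). *For either algorithm there is $K=O(\ln(kT))$ such that the time steps with $N^t+1>K/\Delta(a^t)^2$ contribute $O(H\ln T)$ to the expected regret.*

## 3 Warm-up: Excluding a star via the layering technique

Let $P$ be a set of time steps at which suboptimal arms are selected, and write $\mathrm{cost}(P)=\sum_{t\in P}\Delta(a^t)$. Call $P$ *$K$-sparse* if
$$\bigl|\{s\in P:\ s\le t,\ a^s\in\mathcal N[a^t]\}\bigr|\le K/\Delta(a^t)^2\qquad\text{for all }t\in P.$$
Subsets of $K$-sparse sets are $K$-sparse. By Fact 2, it suffices to bound the cost of such sets.

Phase $\phi\ge1$ consists of the arms with gap in $(2^{-\phi},2^{1-\phi}]$. Among the arms of phase $\phi$ selected in $P$, let $I_\phi$ be an independent set of maximum weight $H_\phi$. Then $H_\phi\le\min\{H,\alpha2^\phi\}$. The next lemma is the layering argument of [LTW20].

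**Lemma 3.** *If $P$ is $K$-sparse, its selections from phase $\phi$ cost at most $4KH_\phi$.*

*Proof.* Process these selections in order. Put each in the first layer that contains no equal or adjacent arm. By sparsity, at most $K4^\phi$ layers are used. Each layer is an independent set, and its arms satisfy $\Delta(a)\le4^{1-\phi}/\Delta(a)$. So each layer costs at most $4^{1-\phi}H_\phi$. ∎

**Theorem 4.** *Let $r\ge2$. If $P$ is $K$-sparse and its selected arms induce a $K_{1,r}$-free graph, then $\mathrm{cost}(P)\le40KH\log_2r$. Hence both algorithms have $R_T=O(H\log(kT)\log r)$ on $K_{1,r}$-free graphs.*

*Proof.* Let $q=\lceil\log_2r\rceil+3$, and take the union of the sets $I_\phi$ over one residue class of $\phi$ modulo $q$. Delete every arm that has a neighbor of higher phase in this union. What remains is independent.

An arm $a\in I_\phi$ has fewer than $r$ neighbors in each $I_{\phi-iq}$ with $i\ge1$. Each of them has at most $2^{1-iq}\le2(8r)^{-i}$ times the weight of $a$. Since $\sum_{i\ge1}2r(8r)^{-i}\le1/2$, at most half of the total weight is deleted. So the union has weight at most $2H$.

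Summing over residue classes gives $\sum_\phi H_\phi\le2qH\le10H\log_2r$. Now apply Lemma 3. ∎

Taking $r=\alpha+1$ recovers the order of Mehta's bound.

## 4 Excluding a star forest

Suppose that $G$ is $F$-free, where $F$ is a star forest on $r\ge2$ vertices. Then $G$ has no induced union of $r$ disjoint copies of $K_{1,r}$. We first show that a whole band of gaps costs little more than a single phase.

**Lemma 5.** *Let $P$ be $K$-sparse, with all selected gaps in $[\eta,\rho\eta]$. If $H\eta\ge r^2\rho^2$, then $\mathrm{cost}(P)\le88KH\log_2r$.*

*Proof.* Let $\deg(a)$ be the number of $s\in P$ with $a^s\in\mathcal N[a]$. Charging each pair of time steps to the later one gives
$$\sum_{t\in P}\deg(a^t)\le2|P|K/\eta^2 .$$
Call an arm *heavy* if $\deg(a)>4\rho K/\eta^2$, and *light* otherwise. At most $|P|/(2\rho)$ steps of $P$ select heavy arms. They cost at most $|P|\eta/2\le\mathrm{cost}(P)/2$.

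Among the light arms selected in $P$, repeatedly find an induced $K_{1,r}$ and remove it together with all its neighbors. The stars found are disjoint and have no edges between them, so there are at most $r-1$ of them. They contain fewer than $r^2$ arms, all light. The removed arms are therefore selected at most $4r^2\rho K/\eta^2$ times in $P$, at a cost of at most $4r^2\rho^2K/\eta\le4KH$.

Theorem 4 applies to the remaining steps. Thus $\mathrm{cost}(P)/2\le4KH+40KH\log_2r$. ∎

**Theorem 6.** *Let $F$ be a star forest on $r\ge2$ vertices, and let $\alpha\ge4$. On $F$-free graphs with independence number at most $\alpha$, both algorithms have*
$$R_T=O\bigl(H\log(kT)\cdot\log r\cdot\log\log\alpha\bigr).$$

*Proof.* Split a $K$-sparse set according to the value $z=H\Delta(a^t)\ge1$.

- The steps with $z\le r^4$ meet $O(\log r)$ phases. By Lemma 3 they cost $O(KH\log r)$.
- The steps with $z>\alpha$ lie in phases with $\alpha2^\phi<2H$. These phases have $\sum_\phi H_\phi\le4H$, so they cost at most $16KH$.
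- Cover the remaining values by bands $[z_i,z_{i+1}]$, where $z_0=r^4$ and $z_{i+1}=z_i^{5/4}$. There are $O(\log\log\alpha)$ bands. Lemma 5 applies to each with $\eta=z_i/H$ and $\rho=z_i^{1/4}$, because $r^2\rho^2\le z_i$.

Fact 2 completes the proof. ∎

## 5 Towers

We now introduce the graphs behind the last row of Theorem 1. Fix $A=15000$ and $b=2^{32}$, so that $b>16A^2$. We have not optimized constants. From here on, $h$ is sufficiently large and $o(1)$ refers to $h\to\infty$.

**Definition 7 (Tower).** A *tower of height $h$* is a graph partitioned into independent sets $V_0,\dots,V_h$, called *levels*, with $|V_j|=nb^{-j}$ for some $n$, and with the following properties.

- **(T1)** There are numbers $D_{ji}$, for $i\le j$, with $D_{ii}=1$ and $b/2\le D_{j+1,i}/D_{ji}\le4b$. For $i<j$, every vertex of $V_j$ has between $D_{ji}$ and $2D_{ji}$ neighbors in $V_i$.
- **(T2)** Every $v\notin V_0$ has a neighbor $w\in V_0$ with $\mathcal N[w]\subseteq\mathcal N[v]$.
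- **(T3)** Every independent set $I$ satisfies $\sum_j|I\cap V_j|/|V_j|\le5$.

Vertices outside $V_0$ are *core* vertices. To give a tower *fan-out* $d$, replace each vertex of $V_0$ by $d$ pairwise nonadjacent copies with the same neighbors.

**Lemma 8.** *If $F$ is not a star forest, there is an $F$-free tower of height $h$ with $2^{O_F(h)}$ vertices. It remains $F$-free after increasing the fan-out, taking disjoint copies, and adding isolated vertices.*

*Proof.* Either $F$ contains a cycle, or it is a forest containing an induced path on four vertices. In the first case, use the tower of girth greater than $|F|$ constructed in Appendix A. Its level-0 vertices have degree at most one, so the three operations preserve its girth.

In the second case, take the complete $b$-ary tree of height $h$ and join every vertex to all its ancestors. Let $V_j$ be the vertices at height $j$. Then (T1) holds with $D_{ji}=b^{j-i}$, and (T2) holds for any leaf $w$ below $v$. The sum in (T3) is the fraction of leaves in or below $I$, so it is at most 1.

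In the ancestor graph of any rooted forest, adjacent vertices have nested closed neighborhoods. This rules out an induced path on four vertices. The three operations again produce ancestor graphs of rooted forests. ∎

Given a fan-out $d$ and a *scale* $\varepsilon$, assign the arms of level $j$ the gap $\Delta_j$, where
$$\Delta_0=d\varepsilon,\qquad \Delta_j=\varepsilon b^{-j}\quad(j\ge1).$$
Every level then has weight $n/\varepsilon$. By (T3), every independent set of the tower has weight at most $5n/\varepsilon$. After multiplying $D_{j0}$ by $d$ for $j\ge1$, the neighbor counts in (T1) still hold, and
$$D_{j'i}\ge\frac b2D_{ji}\quad(i\le j<j'),\qquad\qquad \sum_{i<j}\frac{D_{ji}}{\Delta_i^2}\le\frac{1}{\Delta_j^2}\sum_{i<j}\Bigl(\frac4b\Bigr)^{j-i}\le\frac8{b\Delta_j^2}.\tag{1}$$

The following deterministic lemma serves both algorithms.

**Lemma 9.** *Suppose $G$ contains such a tower, with no edges leaving it. Let $\lambda,\nu>0$ satisfy $\lambda/\Delta_0^2\ge8\nu$. Call a selection of one of its core arms* early *if $N^t<4A\nu$, and* late *otherwise. Suppose a run satisfies:*

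- **(P1)** *Each arm of level $j<h$ is selected at most $A\lambda/\Delta_j^2$ times.*
- **(P2)** *At every time $t$, every arm $w$ of the tower has $N_w^t+\nu\ge\min\{N^t/A,\ \lambda/\Delta(w)^2\}$.*
- **(P3)** *At most $\nu$ early selections occur while there has been no late selection.*
- **(P4)** *Some time $t$ has $N^t\ge A\lambda/\Delta_h^2$.*

*Then the selections inside the tower cost at least $h\lambda n/(2\varepsilon)$.*

*Proof.* For $j<h$, let $\tau_j$ be the first time at which either $N^t\ge A\lambda/\Delta_h^2$ or a late selection above level $j$ occurs. These times exist by (P4), and they are nondecreasing in $j$. We show by induction that every arm of level $j$ is selected at least $\lambda/(2\Delta_j^2)$ times before $\tau_j$. Each of these $h$ levels then costs at least $\lambda n/(2\varepsilon)$.

First, there are at most $\nu$ early selections before $\tau_j$. For $j=0$ this is (P3). For $j\ge1$, the claim for level 0 shows that every core arm has at least $(b/2)\cdot4\nu\ge4A\nu$ observations at time $\tau_0$. So no early selection occurs from $\tau_0$ on.

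Let $t=\tau_j$, let $X_w$ be the number of selections of $w$ before $t$, and put $Y=\sum_{i<j}D_{ji}\lambda/\Delta_i^2$. An arm $w$ of level $j$ has been observed only through its own selections, through lower levels, and through early selections. By (P1),
$$N_w^t+\nu\le X_w+2AY+2\nu.\tag{2}$$

We claim that $N^t/A\ge\lambda/\Delta_j^2$. This is immediate if $N^t\ge A\lambda/\Delta_h^2$. Otherwise $t$ is a late selection at some level $j'>j$. Let $w$ minimize $X_w$ over level $j$. The induction hypothesis and (1) give
$$N^t\ge D_{j'j}X_w+\sum_{i<j}\frac{D_{j'i}\lambda}{2\Delta_i^2}\ge\frac b4(X_w+Y).$$
Combining this with (2) and $N^t\ge4A\nu$,
$$N_w^t+\nu\le\frac{8A}bN^t+\frac{N^t}{2A}<\frac{N^t}A .$$
So the minimum in (P2) must be its second term, which proves the claim.

Now (P2), (2) and (1) show that every $w$ of level $j$ has
$$X_w\ge\frac\lambda{\Delta_j^2}-2AY-2\nu\ge\Bigl(1-\frac{16A}b-\frac14\Bigr)\frac\lambda{\Delta_j^2}\ge\frac\lambda{2\Delta_j^2}.\qquad∎$$

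## 6 Upper Confidence Bound

In this section $a^\star$ always has reward $1/2$, and the rewards of each arm $a$ lie in an interval of length $\ell(a)\le1/2$. Let $\mathcal C$ be the event that
$$|\tilde\mu^t(a)-\mu(a)|\le\ell(a)\sqrt{L/N_a^t}\qquad\text{whenever }N_a^t\ge1 .$$
By Hoeffding's inequality and a union bound over arms and sample sizes, $\mathcal C$ fails with probability at most $2kTe^{-2L}=1/T$.

**Lemma 10.** *On $\mathcal C$, every suboptimal arm $w$ is selected at most $4L/\Delta(w)^2$ times, and at all times*
$$N_w^t\ge\min\Bigl\{\frac{N^t}{36},\ \frac L{16\Delta(w)^2}\Bigr\}.$$

*Proof.* Consider a time with $N^t\ge1$. No index is infinite, so all arms have been observed. The index of each arm $a$ exceeds $\mu(a)$ by between $\frac12\sqrt{L/N_a^t}$ and $\frac32\sqrt{L/N_a^t}$.

If $a^t$ is suboptimal, comparing it with $a^\star$ gives $N^t\le9L/(4\Delta(a^t)^2)$. Since $L\ge1$, the first claim follows. Comparing $a^t$ with $w$ gives
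$$\sqrt{L/N_w^t}\le2\Delta(w)+3\sqrt{L/N^t}\le\max\bigl\{4\Delta(w),\,6\sqrt{L/N^t}\bigr\}.$$
This is the second claim, which is trivial when $N^t=0$. ∎

To apply Lemma 9, we must make the algorithm start at the bottom of the tower however it breaks ties. We give level 0 rewards that initially look optimal.

**Theorem 11.** *If $F$ is not a star forest, there is an instance on an $F$-free graph with $k=2^{O_F(h)}$ arms on which UCB-N has $R_T\ge hHL/320$ for every $T\ge k^{10}$.*

*Proof.* Take the tower of Lemma 8 and an isolated optimal arm. Use $d=1$ and $\varepsilon=k^{-3}$. Core arms have deterministic rewards. Independently, each arm of level 0 has reward $1/4+\varepsilon$ with probability $8\varepsilon$, and $1/2+\varepsilon$ otherwise. Its mean is $1/2-\varepsilon$.

Except with probability $32Ak^2\varepsilon=o(1)$, the first $4Ak$ observations of every level-0 arm equal $1/2+\varepsilon$. Assume this event and $\mathcal C$, which together have probability at least $1/2$.

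Apply Lemma 9 with $\lambda=L/16$ and $\nu=k$, so that $\lambda/\Delta_0^2\ge8\nu$. Lemma 10 gives (P1) and (P2). Some arm is selected at least $T/k$ times, and $\Delta_h\ge k^{-4}$, so (P4) holds for $T\ge k^{10}$.

For (P3), suppose a core arm $v$ is selected with $1\le N_v^t<4Ak$. The neighbor $w$ from (T2) has $N_w^t\le N_v^t$. It is either unobserved or has empirical mean $1/2+\varepsilon>\tilde\mu^t(v)$. Its index is therefore strictly larger, a contradiction. So only unobserved arms are selected early, which happens at most $k$ times.

Since $H\le5n/\varepsilon$, the run costs at least $h\lambda H/10=hHL/160$. ∎

For the middle row of Theorem 1 we use complete multipartite graphs. Here all parts that have not yet been selected have equal observation counts, so the mechanism of the tower is unavailable. Instead, each level is much noisier than the next, and so contains an arm that looks better than every arm above it.

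**Theorem 12.** *There are a horizon $T$ and an instance on a complete multipartite graph with $\log\log\alpha=\Theta(h)$ on which UCB-N has $R_T\ge hHL/128$.*

*Proof.* Let $m=4^{h^2}$, let $n_j=m^{4^{h-j}}$ for $1\le j\le h$, and let $n_{h+1}=1$. Set $W=n_1^3$ and $T=W^3$. The complete multipartite graph has two groups of parts, each with one part of every size $n_1,\dots,n_{h+1}$. Thus $\alpha=n_1$ and $k\le4n_1$.

The first selection does not depend on the rewards, and it falls in one of the groups with probability at least $1/2$. Give all arms of that group reward 0, and call them level 0. In the other group, level $j$ is the part of size $n_j$, and level $h+1$ is $a^\star$. For $1\le j\le h$, the arms of level $j$ have rewards $1/2-\Delta_j\pm\sigma_j$ with independent fair signs, where
$$\Delta_j=n_j/W,\qquad\sigma_j=(400\sqrt L)^{-j}.$$
Define $\sigma_{h+1}$ by the same formula. Since $L=O(4^hh^2)$, we have $1/m\le\sigma_{h+1}$. Every independent set lies in one part, so $H=W$.

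On $\mathcal C$, Lemma 10 bounds the number of selections below level $j\le h$ by
$$32Ln_1+\sum_{1\le i<j}\frac{4LW^2}{n_i}\le\frac{8LW^2}{n_j^4}=\frac{8L}{n_j^2\Delta_j^2}.\tag{3}$$
Likewise there are at most $8LW^2<T$ suboptimal selections in all, so $a^\star$ is eventually selected.

Say that an arm *leads at $s$* if the sum of its first $N$ signs is at least $\sqrt s$ for all $N\in[s,72s]$. This has probability at least an absolute constant $p>0$. Indeed, the probability is positive for each $s\ge1$, and it has a positive limit by Donsker's theorem. So, except with probability $hT(1-p)^m=o(1)$, each of the levels $1,\dots,h$ has an arm leading at $s$ for every $s\le T$. With probability at least $1/4$, this event holds, $\mathcal C$ holds, and the first selection is at level 0. Assume all three.

Fix $1\le j\le h$, and let $t$ be the first time an arm above level $j$ is selected. Then $N^t=t-1$. Let $s\ge1$ be the number of earlier selections below level $j$. An arm $w$ of level $j$ with $X_w$ earlier selections has $N_w^t=s+X_w\le N^t$.

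Suppose $N^t\le72s$, and let $w$ be an arm of level $j$ that leads at $s$. By (3), $\Delta_j\le3\sigma_{j+1}\sqrt{L/s}$. By $\mathcal C$, $\tilde\mu^t(a^t)\le1/2+2\sigma_{j+1}\sqrt{L/s}$. Therefore
$$\tilde\mu^t(w)-\tilde\mu^t(a^t)\ge\frac{\sigma_j}{72\sqrt s}-5\sigma_{j+1}\sqrt{\frac Ls}=\Bigl(\frac1{72}-\frac1{80}\Bigr)\frac{\sigma_j}{\sqrt s}>0 .$$
Then $w$ has a larger index than $a^t$, a contradiction.

Hence $N^t>72s$. The least selected arm $w$ of level $j$ has $X_w\le N^t/n_j$, so $N_w^t<N^t/36$. Lemma 10 and (3) give
$$X_w\ge\frac L{16\Delta_j^2}-s\ge\frac L{32\Delta_j^2}.$$
So each of the $h$ levels costs at least $n_jL/(32\Delta_j)=HL/32$. ∎

## 7 Thompson Sampling

**Outline of the analysis.** A single posterior sample need not be optimistic, so Lemma 10 has no direct analogue. Replacing each arm by a large clique would supply optimism, but it could create a copy of $F$. We instead take many disjoint copies of the tower. If many arms are underexplored, at least one of them draws an optimistic sample. This will give (P2) in almost every copy.

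Let the tower of Lemma 8 have $\kappa$ vertices. Give it fan-out $d=\kappa^4$ and scale $\varepsilon=\kappa^{-5}$. Take $m=\kappa^{600}$ disjoint copies and an isolated optimal arm of mean $1/2$. All rewards are independent Bernoulli variables. Set
$$T=m^3,\qquad\nu=\ln m,\qquad\lambda=\nu/400 .$$
Then $k\le m^2$, $\lambda/\Delta_0^2\ge8\nu$ and $4A\nu\le\kappa$. Some arm is selected at least $m$ times, and $\Delta_h\ge\kappa^{-6}$, so (P4) always holds.

We use three standard estimates for $\theta\sim\mathrm{Beta}(S+1,N-S+1)$, derived in Appendix B.

- **(B1)** The density of $\theta$ is at most $N+1$.
- **(B2)** If $S\sim\mathrm{Bin}(N,\mu)$ and $x>0$, then, averaging over $S$, $\mathbb P[\theta>\mu+x]\le e^{-Nx^2}$.
- **(B3)** If $y\in[1/4,3/4]$, $z\ge0$ and $S\ge Ny-z\sqrt N$, then $\mathbb P[\theta>y]\ge\Phi(-4z)/4$, where $\Phi$ is the standard normal distribution function.

**Lemma 13.** *With probability $1-o(1)$, (P1) and (P2) hold in all but $o(m)$ copies.*

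*Proof.* Apply (B2) and a union bound over arms, times and sample sizes. Except with probability $kT^2m^{-9}\le1/m$,
$$\theta^t(a)\le\mu(a)+3\sqrt{\nu/N_a^t}\qquad\text{whenever }N_a^t\ge1.\tag{4}$$

Call $w$ *typical at time $t$* if it has at least $N_w^t\mu(w)-\frac1{10}\sqrt{\nu N_w^t}$ successes. Apply the maximal form of Hoeffding's inequality to each dyadic block of sample sizes. It shows that $w$ is ever atypical with probability at most $(1+\log_2T)e^{-\nu/100}=O(\kappa^{-6}\log\kappa)$. A copy has at most $\kappa^5$ arms. By Markov's inequality, with probability $1-o(1)$ only $o(m)$ copies ever contain an atypical arm.

Put $e_w^t=\frac1{10}\sqrt{\nu/(N_w^t+\nu)}$. Typicality at time $t$ is determined by the history. If $w$ is typical, (B3) with $z=\sqrt\nu/5$ gives
$$\mathbb P\bigl[\theta^t(w)>\mu(w)+e_w^t\mid\text{history}\bigr]\ge\tfrac14\Phi(-0.8\sqrt\nu)\ge m^{-1/2}.$$
For a power of two $u\le T$, call a typical suboptimal arm *$u$-hungry at time $t$* if
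$$N_w^t+\nu<\min\{u/3600,\ \lambda/\Delta(w)^2\}.$$
Such an arm has $e_w^t>\max\{6\sqrt{\nu/u},\,2\Delta(w)\}$, and so $\mu(w)+e_w^t>1/2+3\sqrt{\nu/u}$.

At each time, consider the set of $u$-hungry arms for each $u$, and the set of typical arms of level $h$. The samples are independent given the history. Hence, except with probability $T(2+\log_2T)\exp(-m^{1/4})=o(1)$, each of these sets that has at least $m^{3/4}$ members contains an arm with $\theta^t(w)>\mu(w)+e_w^t$. Assume all of the above events.

At least $m/2$ arms of level $h$ are always typical, so the largest sample always exceeds $1/2-\Delta_h$. By (4), an arm of level $j<h$ is selected only when
$$N^t\le36\nu/\Delta_j^2=14400\lambda/\Delta_j^2 .$$
This gives (P1) in every copy.

For each $u$, let $t_u$ be the first time with $N^t\ge u$, if there is one. By (4), the largest sample at time $t_u$ is at most $1/2+3\sqrt{\nu/u}$. So fewer than $m^{3/4}$ arms are $u$-hungry at that time. Over all $u$, these arms lie in at most $m^{3/4}(1+\log_2T)=o(m)$ copies. Discard those copies, and the copies that ever contain an atypical arm.

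Let $w$ lie in a remaining copy. If $N^t\in[u,2u)$, then $t\ge t_u$, and
$$N_w^t+\nu\ge N_w^{t_u}+\nu\ge\min\{N^t/7200,\ \lambda/\Delta(w)^2\}.$$
This gives (P2), which is trivial when $N^t=0$. ∎

The large fan-out makes TS-N start at the bottom of most copies.

**Lemma 14.** *In each copy, (P3) fails with probability at most $4/\kappa$.*

*Proof.* Fix a core arm $v$. Call a time *risky* if no core arm of its copy has yet been selected and $N_v^t<\kappa$. At a risky time, $v$ has at least $d/2$ unobserved neighbors of level 0. Let $w$ be one of them. Its sample is uniform on $[0,1]$.

Condition on the history and on the largest sample $M$ of the arms other than $v$ and $w$. Let $\pi=\mathbb P[\theta^t(v)>M]$, which bounds the probability of selecting $v$. By (B1), $M\le1-\pi/\kappa$, and $w$ is selected with probability at least
$$\int_{1-\pi/\kappa}^1\bigl(1-\kappa(1-y)\bigr)\,dy\ge\frac\pi{2\kappa}.$$
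Averaging over $M$ and summing over $w$, at a risky time
$$\mathbb P[a^t=v\mid\text{history}]\le\frac{4\kappa}d\,\mathbb P[a^t\text{ is a neighbor of }v\mid\text{history}].$$
At most $\kappa$ risky times select a neighbor of $v$. So $v$ is selected at a risky time with probability at most $4\kappa^2/d$.

There are at most $\kappa$ core arms in the copy. Except with probability $4\kappa^3/d=4/\kappa$, the first core selection in the copy, if there is one, has $N^t\ge\kappa$ and is therefore late. ∎

**Theorem 15.** *If $F$ is not a star forest, there is a Bernoulli instance on an $F$-free graph with $k\le T=2^{O_F(h)}$ on which TS-N has $R_T=\Omega(hH\log(kT))$.*

*Proof.* By Lemmas 13 and 14 and Markov's inequality, with probability at least $1/2$ Lemma 9 applies to at least $m/2$ copies. Since $H\le5mn/\varepsilon$, we get $R_T\ge h\lambda H/40$. Finally, $\lambda\ge\ln(kT)/2000$. ∎

*Proof of Theorem 1.* If $F$ is a star or has no edges, it is an induced subgraph of $K_{1,|F|}$, and Theorem 4 applies. For the constant lower bound, take an $F$-free graph on two arms with gap 1, and $T=2$. One of the two choices of optimal arm gives regret at least $1/2$.

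If $F$ is any other star forest, Theorem 6 gives the upper bound. Such an $F$ contains an edge and a vertex adjacent to neither endpoint. Complete multipartite graphs do not, so they are $F$-free and Theorem 12 applies.

If $F$ is not a star forest, Theorem 4 with $r=\alpha+1$ gives the upper bound. For the lower bounds, apply Theorems 11 and 15 with the largest $h$ for which $k\le\alpha$. This $h$ is $\Omega_F(\log\alpha)$. ∎

## 8 Conclusion

Excluding an induced subgraph improves the order of the bounds of [LTW20, Meh23] if and only if that subgraph is a star forest. For UCB-N, the size of the improvement is also determined. Two questions remain.

- For TS-N and star forests in the middle row, the extra factor lies between a constant and $\log\log\alpha$. The proof of Theorem 12 does not transfer, because Bernoulli rounding erases the differences in noise between levels.
- Excluding several graphs can help even when excluding each alone does not. Graphs with neither a triangle nor an induced four-vertex path are bipartite. Their total weight is at most $2H$, so their extra factor is constant. It would be interesting to know whether finite forbidden families produce any order other than the three found here.

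## A Supplementary material from Section 5

**Lemma 16.** *For fixed $g\ge3$ and large $h$, there is a tower of height $h$ with $2^{O(gh)}$ vertices and girth greater than $g$, whose level-0 vertices have degree at most one.*

*Proof.* Let $Q=b^{3h}$ and $n=Q^{2g+2}$. We first build the core, with $|V_j|=nb^{-j}$. For $1\le i<j\le h$, put $D_{ji}=(4b)^{j-i}$. Independently, join each $v\in V_j$ to a uniformly random set of $2D_{ji}$ vertices of $V_i$.

*Independent sets.* Fix subsets of $V_i$ and $V_j$ whose densities $x,x'$ satisfy $xx'\ge4^{i-j}$. They have no edge between them with probability at most
$$(1-x)^{2D_{ji}x'|V_j|}\le e^{-2|V_i|}.$$
There are at most $2^{|V_i|+|V_j|}\le e^{|V_i|}$ pairs of subsets. So, except with probability $h^2e^{-|V_h|}=o(1)$, every such pair spans an edge.

On this event, let an independent set have density $x_j$ in $V_j$, and let $x_i$ be the largest density. Then $x_j^2\le x_ix_j\le4^{-|i-j|}$ for all $j$, so $\sum_jx_j\le3$.

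*Short cycles.* The core has at most $n$ vertices, and any given $e$ edges are all present with probability at most $(Q/n)^e$. The expected number of cycles of length at most $g$ is therefore at most $gQ^g=o(|V_h|)$.

Two distinct such cycles that share a vertex form a subgraph with at most $2g$ vertices and more edges than vertices. The expected number of these subgraphs is $O_g(Q^{2g+1}/n)=o(1)$. So with probability $1-o(1)$, the short cycles are vertex-disjoint and number at most $|V_h|$.

Fix an outcome with all these properties, and delete one edge from each short cycle. Each vertex loses at most one edge, so the neighbor counts in (T1) hold within the core. Any independent set of the new core becomes independent in the old core after removing at most $|V_h|$ vertices. Its densities therefore sum to at most 4.

*Level 0.* Attach $D_{j0}=(b/2)^j$ new degree-one neighbors to each vertex of $V_j$. This adds $n\sum_{j=1}^h2^{-j}<n$ vertices. Add isolated vertices until $|V_0|=n$. No cycle is created, and (T1) and (T2) hold. Level 0 adds at most 1 to the sum of densities, which gives (T3). ∎

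## B Supplementary material from Section 7

The density of $\theta$ at $y$ is $(N+1)\binom NSy^S(1-y)^{N-S}$, which gives (B1). The identity $\mathbb P[\theta>y]=\mathbb P[\mathrm{Bin}(N+1,y)\le S]$ implies
$$(1-y)\,\mathbb P[\mathrm{Bin}(N,y)\le S]\le\mathbb P[\theta>y]\le\mathbb P[\mathrm{Bin}(N,y)\le S].\tag{5}$$

For (B2) we may assume $N\ge1$ and $\mu+x<1$. By (5), the probability is at most $\mathbb P[\mathrm{Bin}(N,\mu+x)\le\mathrm{Bin}(N,\mu)]$ for independent binomials. Hoeffding's inequality for the $2N$ trials bounds this by $e^{-Nx^2}$.

For (B3), let $\mathrm{kl}$ denote the Bernoulli relative entropy. Serov and Zubkov [SZ12] prove that, for $1\le S<N$,
$$\mathbb P[\mathrm{Bin}(N,y)\le S]\ge\Phi\Bigl(\mathrm{sgn}(S-Ny)\sqrt{2N\,\mathrm{kl}(S/N,y)}\Bigr).$$
The inequality also holds for $S=N$, where the left side is 1, and for $S=0$, where it is $e^{-N\mathrm{kl}(0,y)}$. If $S\ge Ny$, the right side is at least $1/2$. Otherwise,
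$$2N\,\mathrm{kl}(S/N,y)\le\frac{2N(S/N-y)^2}{y(1-y)}\le16z^2 .$$
In both cases, (5) and $1-y\ge1/4$ give (B3). The case $N=0$ is immediate, since $\theta$ is then uniform. ∎
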